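\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\top}
\newcommand{\hfs}{\hfill\ensuremath{\square}}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title[Practical Stability of Sparse Packetized Predictive Control]{A Short Proof of Practical Stability for Sparse Packetized Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear plant whose control packets minimize an $\ell^1/\ell^2$ cost and travel over a channel with bounded dropouts. Nagahara and Quevedo gave an explicit practical stability bound for this loop. We derive it from two short lemmas, using the optimal cost without its first state term as the Lyapunov function. We obtain the originally stated Riccati weight and radius formula, neither of which the earlier proofs reach. One correction is necessary: in one constant, the state dimension must be replaced by the horizon length. An example shows that the bound is false otherwise.
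\end{abstract}

\maketitle

\section{Introduction}
An $\ell^1$ penalty tends to produce minimizers with few nonzero entries, a fact central to compressed sensing \cite{CanWak08}. Nagahara and Quevedo \cite{NagQue} applied it to packetized predictive control (PPC), in which the actuator stores a sequence of planned inputs as a reserve against dropouts. Their main result, \cite[Theorem~1]{NagQue}, bounds the state by a geometrically decaying term plus an explicit radius.

The aim of this note is a simpler proof of that theorem. The original proof uses four lemmas. It bounds the value function from both sides, derives a contraction by treating small and large states separately, following \cite{Laz}, and sums a geometric series. We work instead with the optimal value of the $\ell^1/\ell^2$ problem that the controller actually solves, which omits the cost of the current state. This one number bounds every state that the packet will produce, so only reception instants need to be followed. It also has a single quadratic upper bound on the whole state space, and its excess over the squared radius contracts from one reception to the next.

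Some care with the constants is needed. The theorem in \cite{NagQue} is stated with the Riccati weight $r=\mu^2/(4\epsilon)$ and with a factor $\rho/(1-\rho)$ in the squared radius. The calculation there uses $r=\mu^2N/(4\epsilon)$, where $N$ is the horizon, and its geometric series yields $1/(1-\rho)$. The closest related result, the journal version \cite[Theorem~9]{NagQueOst14}, adopts both changes and keeps the argument. It has been extended to delays \cite{BarNagOst19} and to disturbances \cite{BarNagOst21}, the latter by reusing its lemmas. We know of no proof simpler than the one in \cite{NagQueOst14}. In our approach the journal version needs only one open-loop estimate and one further line (Remark~\ref{rem:journal}). The rest of our proof recovers the original weight and radius formula.

Both \cite{NagQue} and \cite{NagQueOst14} also apply the inequality $\|v\|_1\leq\sqrt n\,\|v\|_2$, with $n$ the state dimension, to a vector $v\in\R^N$. As a result, \cite[Theorem~1]{NagQue} is false as printed, and we replace this $\sqrt n$ by $\sqrt N$. Nothing else is changed, and for $n\geq N$ our theorem contains the printed one.

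Two ingredients come from \cite{NagQue}: comparison with the least-squares input, and completion of the square in $\mu|u|-ru^2$. Prolonging an optimal input by a terminal feedback is standard in predictive control \cite{May00}; see \cite{QueNes11} for its use with dropouts. No lemma from these works is assumed.

Sections~\ref{sec:ppc} and~\ref{sec:design} describe the loop and the cost. Section~\ref{sec:stability} contains the whole proof. Section~\ref{sec:example} gives the counterexample for $\sqrt n$, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
The nonnegative integers are denoted by $\N_0$. Besides the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$, we use $\|v\|_P^2\eq v^\T Pv$. The symbols $\lambda_{\min}$, $\lambda_{\max}$ and $\sigma_{\max}$ stand for the extreme eigenvalues and the largest singular value. Empty sums are zero.

\section{Packetized Control over an Erasure Channel}
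\label{sec:ppc}
The plant is
\[
 x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R,\quad k\in\N_0,
\]
with $(A,B)$ reachable. At time $k$ the controller sends a packet $U(x(k))\in\R^N$ with entries $u_0(x(k)),\ldots,u_{N-1}(x(k))$. Packets arrive at the instants $k_0<k_1<\cdots$, and all others are lost. The actuator reads successive entries of the latest packet it has received, so that
\begin{equation}
 \label{eq:buffer}
 u(k_i+l)=u_l(x(k_i)),\qquad 0\leq l<\min\{N,\,k_{i+1}-k_i\}.
\end{equation}

\section{Design of the Sparse Packets}
\label{sec:design}
Fix $Q>0$, $\mu>0$ and $\epsilon>0$, and let $P>0$ solve the Riccati equation
\begin{equation}
 \label{eq:ARE}
 P=A^\T PA-A^\T PB(B^\T PB+r)^{-1}B^\T PA+Q,\qquad r\eq\frac{\mu^2}{4\epsilon}.
\end{equation}
By completing the square in $u$, this reads
\begin{equation}
 \label{eq:bellman}
 \|x\|_P^2=\min_{u\in\R}\left\{\|x\|_Q^2+ru^2+\|Ax+Bu\|_P^2\right\},
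\end{equation}
with minimizer $u=Kx$, where $K\eq-(B^\T PB+r)^{-1}B^\T PA$. In particular $P\geq Q$.

For $U=[u_0,\ldots,u_{N-1}]^\T$, put $x_0=x$ and $x_{h+1}=Ax_h+Bu_h$. Define the matrices $G$ and $H$ by letting $GU-Hx$ be the vector that stacks $Q^{1/2}x_1,\ldots,Q^{1/2}x_{N-1}$ and $P^{1/2}x_N$. The packet $U(x)$ is the minimizer of
\[
 \begin{split}
 J(U,x)&\eq\sum_{h=0}^{N-1}\left(\|x_h\|_Q^2+\mu|u_h|\right)+\|x_N\|_P^2\\
 &=\|x\|_Q^2+\|GU-Hx\|_2^2+\mu\|U\|_1 .
 \end{split}
\]
Since $B\neq0$, the matrix $G$ has full column rank. With $G^+\eq(G^\T G)^{-1}G^\T$, the state terms of $J$ alone are minimized by the least-squares input $U^\natural(x)\eq G^+Hx$.

The constants of the stability bound are
\begin{gather}
 a_1\geq\mu\sqrt N\,\sigma_{\max}(G^+H),\qquad
 a_2\eq\sigma_{\max}^2\left[(GG^+-I)H\right],\label{eq:a}\\
 \phi(t)\eq a_1t+(a_2+\lambda_{\max}(Q))t^2,\notag\\
 \rho\eq1-\frac{\lambda_{\min}(Q)}{a_1+a_2+\lambda_{\max}(Q)},\qquad
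 \Delta\eq\sqrt{\frac{\rho}{1-\rho}\left(\frac{\epsilon}{\lambda_{\min}(Q)}+\frac N4\right)}.\notag
\end{gather}
Any $a_1$ satisfying \eqref{eq:a} is allowed, and equality gives the best bound. The value $\mu\sqrt n\,\sigma_{\max}(G^+H)$ printed in \cite{NagQue} is allowed when $n\geq N$.

\section{Stability Analysis}
\label{sec:stability}
Dividing $Q,P,\mu,\epsilon,r,a_1,a_2$ by $\lambda_{\min}(Q)$ preserves \eqref{eq:ARE} and \eqref{eq:a}. It changes neither the packets nor $\rho$, $\Delta$ and $\phi/\lambda_{\min}(Q)$. In the proofs we may therefore take $\lambda_{\min}(Q)=1$. Then
\[
 \rho=\frac{c}{1+c},\qquad \Delta^2=c\left(\epsilon+\frac N4\right),\qquad
 c\eq a_1+a_2+\lambda_{\max}(Q)-1\geq a_1+a_2 .
\]

Let $V(x)\eq\min_UJ(U,x)$. Our Lyapunov function is
\[
 L(x)\eq V(x)-\|x\|_Q^2=\min_U\left\{\|GU-Hx\|_2^2+\mu\|U\|_1\right\}.
\]
The least-squares input satisfies
\begin{equation}
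 \label{eq:ls}
 \mu\|U^\natural(x)\|_1\leq\mu\sqrt N\,\|U^\natural(x)\|_2\leq a_1\|x\|_2 .
\end{equation}
Together with $t\leq t^2+1/4$, this gives
\begin{equation}
 \label{eq:L}
 L(x)\leq J(U^\natural(x),x)-\|x\|_Q^2\leq a_1\|x\|_2+a_2\|x\|_2^2\leq c\left(\|x\|_2^2+\tfrac14\right).
\end{equation}
In particular $V(x)\leq\phi(\|x\|_2)$. Substituting $\|x\|_2^2\leq V(x)-L(x)$ on the right of \eqref{eq:L}, we also get
\begin{equation}
 \label{eq:LV}
 L(x)\leq\rho\left(V(x)+\tfrac14\right).
\end{equation}

Now fix a state $x_0$. Apply the packet $U(x_0)=[u_0,\ldots,u_{N-1}]^\T$, and continue with $u_h=Kx_h$ for $h\geq N$, where $x_h$ are the resulting states. Put $t_h\eq\|x_h\|_2$, and denote the cost remaining after $j$ steps by
\[
 T_j\eq\sum_{h=j}^{N-1}\left(\|x_h\|_Q^2+\mu|u_h|\right)+\|x_N\|_P^2,\qquad 1\leq j\leq N .
\]
Since $L(x_0)=T_1+\mu|u_0|$ and $P\geq Q\geq I$, discarding nonnegative terms yields
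\begin{equation}
 \label{eq:tail}
 t_j^2\leq T_j\leq L(x_0)-\sum_{l=1}^{j-1}t_l^2 .
\end{equation}

\begin{lem}[Remaining cost]
\label{lem:tail}
Let $1\leq j\leq N$. Put $d_h\eq2r|u_h|/\mu-1$ and $\eta\eq\epsilon\sum_{h=N}^{N+j-1}d_h^2$. Then
\begin{align}
 V(x_j)&\leq T_j+j\epsilon-\eta,\label{eq:shift}\\
 V(x_j)&\leq T_j+a_1t_j,\label{eq:restart}\\
 T_j&\leq a_2t_l^2+a_1t_l\left(1+\sqrt{\eta/(N\epsilon)}\right),\qquad 1\leq l<j.\label{eq:earlier}
\end{align}
\end{lem}
{\bf Proof.}
For $1\leq l\leq j$ and $v=[v_l,\ldots,v_{l+N-1}]^\T$, let $J_l(v)$ be $J(v,x_l)$ with $\mu|v_h|$ replaced by $rv_h^2$ for $h\geq N$. By \eqref{eq:bellman}, minimizing over these last $l$ inputs leaves the terminal weight $P$ at time $N$. The remaining problem is solved by $u_l,\ldots,u_{N-1}$, since a better choice would improve the packet. Hence
\[
 \min_vJ_l(v)=J_l(U_l)=T_l,\qquad U_l\eq[u_l,\ldots,u_{l+N-1}]^\T .
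\]
As $\mu|u_h|-ru_h^2=\epsilon(1-d_h^2)$, the right side of \eqref{eq:shift} equals $J(U_j,x_j)$, which proves \eqref{eq:shift}. The state terms of $J(U^\natural(x_j),x_j)$ sum to at most $J_j(U_j)=T_j$, so \eqref{eq:ls} proves \eqref{eq:restart}.

Finally, write $J_l(v)=F(v)+r\sum v_h^2$, where $F$ is convex and the sum is over $N\leq h<N+l$. The one-sided derivative of $J_l$ at $U_l$ in the direction $v-U_l$ is nonnegative. By convexity, it is at most $F(v)-F(U_l)+2r\sum u_h(v_h-u_h)$. Therefore
\[
 T_l\leq F(v)+2r\sum|u_h||v_h|=J(v,x_l)+\mu\sum d_h|v_h|
 \leq J(v,x_l)+\mu\sqrt{\eta/\epsilon}\,\|v\|_2 .
\]
Take $v=U^\natural(x_l)$. For $l<j$ we have $T_j\leq T_l-\|x_l\|_Q^2$, so \eqref{eq:ls} and \eqref{eq:L} give \eqref{eq:earlier}.\hfs

\medskip
The next lemma rests on one alternative. Either the intermediate states pay for the increase allowed by \eqref{eq:shift}, or one of them is so small that $L(x_j)\leq\Delta^2$.

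\begin{lem}[Contraction of the excess]
\label{lem:contraction}
Let $1\leq j\leq N$. If $e\eq L(x_j)-\Delta^2$ is positive, then $e\leq\rho\left(L(x_0)-\Delta^2\right)$.
\end{lem}
{\bf Proof.}
Put $m\eq j-1$ and $s\eq m(\epsilon-1/4)-\eta$. By \eqref{eq:L}, we have $c>0$ and $t_j^2\geq e/c+\epsilon+m/4$. Since $L(x_j)\leq V(x_j)-t_j^2$, inequality \eqref{eq:shift} gives
\begin{equation}
 \label{eq:step}
 L(x_j)+e/c\leq T_j+s .
\end{equation}
If $s\leq\sum_{l=1}^mt_l^2$, the right side is at most $L(x_0)$ by \eqref{eq:tail}. The left side equals $\Delta^2+e/\rho$, so the claim follows.

Otherwise $m\geq1$, hence $N\geq2$, and $t_l^2<w\eq s/m<\epsilon$ for some $1\leq l\leq m$. The difference $L(x_j)-T_j$ is at most $s$ by \eqref{eq:step}, and at most $a_1t_j-t_j^2\leq a_1^2/4$ by \eqref{eq:restart}. It is thus at most the geometric mean $a_1\sqrt{s}/2$ of these two bounds. We bound $T_j$ by \eqref{eq:earlier} and apply $2\sqrt{\alpha\beta}\leq\alpha+\beta$ to each root:
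\[
 \begin{split}
 L(x_j)&\leq a_2\epsilon+a_1\left(\sqrt w+\sqrt{\eta/2}+\tfrac12\sqrt{mw}\right)\\
 &\leq a_2\epsilon+a_1\left[\left(\frac w2+\frac12\right)+\left(\frac\eta m+\frac m8\right)+\left(\frac w2+\frac m8\right)\right]\\
 &=a_2\epsilon+a_1\left(\epsilon+\frac j4\right)\leq\Delta^2 .
 \end{split}
\]
This contradicts $e>0$.\hfs

\medskip
To apply the lemma in closed loop, the actuator must never run out of inputs.

\begin{ass}[Bounded dropouts]
\label{ass:dropouts}
At most $N-1$ packets are lost in succession, so that $k_{i+1}-k_i\leq N$ for all $i\in\N_0$.\hfs
\end{ass}

\begin{thm}[Practical stability of $\ell^1/\ell^2$ PPC]
\label{thm:main}
Let Assumption~\ref{ass:dropouts} hold, let $\epsilon>0$, and let $P>0$ solve \eqref{eq:ARE}. For every $i\in\N_0$ and $k\in\{k_i+1,\ldots,k_{i+1}\}$,
\begin{equation}
 \label{eq:squared}
 \|x(k)\|_2^2\leq\rho^{i+1}\frac{\phi(\|x(k_0)\|_2)}{\lambda_{\min}(Q)}+\Delta^2,
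\end{equation}
and consequently
\begin{equation}
 \label{eq:main}
 \|x(k)\|_2\leq(\sqrt\rho)^{i+1}\sqrt{\frac{\phi(\|x(k_0)\|_2)}{\lambda_{\min}(Q)}}+\Delta .
\end{equation}
\end{thm}
{\bf Proof.}
By \eqref{eq:buffer}, the states $x(k_i+1),\ldots,x(k_{i+1})$ are those predicted from $x(k_i)$. We claim that
\[
 \|x(k)\|_2^2\leq L(x(k_i))\leq\rho^{i+1}\phi(\|x(k_0)\|_2)+\Delta^2 .
\]
The first inequality is \eqref{eq:tail}. The second holds for $i=0$ by \eqref{eq:LV}, because $V(x)\leq\phi(\|x\|_2)$ and $\rho/4\leq c/4\leq\Delta^2$. Lemma~\ref{lem:contraction}, with $x_0=x(k_i)$ and $j=k_{i+1}-k_i$, carries it from $i$ to $i+1$. This proves \eqref{eq:squared}, and taking square roots gives \eqref{eq:main}.\hfs

\begin{rem}
\label{rem:journal}
The journal version needs neither \eqref{eq:restart}, nor \eqref{eq:earlier}, nor Lemma~\ref{lem:contraction}. Its parameter is $\bar\epsilon\eq N\epsilon$, for which $r=\mu^2N/(4\bar\epsilon)$. Inequalities \eqref{eq:LV}, \eqref{eq:shift} and \eqref{eq:tail} give
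\[
 L(x_j)\leq\rho\left(V(x_j)+\tfrac14\right)\leq\rho\left(L(x_0)+\bar\epsilon+\tfrac14\right).
\]
Iterating and undoing the normalization, we obtain
\[
 \limsup_{k\to\infty}\|x(k)\|_2^2\leq\frac{\rho}{1-\rho}\left(\frac{\bar\epsilon}{\lambda_{\min}(Q)}+\frac14\right).
\]
With $a_1$ as in \eqref{eq:a}, this is \cite[Theorem~9]{NagQueOst14} with the radius reduced by the factor $\sqrt\rho$.\hfs
\end{rem}

\section{An Example}
\label{sec:example}
This section is not used in the proof above. It shows that \eqref{eq:main} can fail when $N>n$ and $a_1=\mu\sqrt n\,\sigma_{\max}(G^+H)$. We construct a plant for which the least-squares input is spread over the horizon, whereas the $\ell^1/\ell^2$ input has one large entry. The mechanism is the coherence argument of sparse recovery; see, e.g., \cite{DonHuo01}.

Take $p=20$, $n=2p+1$ and $N=3^p$. Let $R$ be block diagonal, with plane rotations through the angles $2\pi/3^\nu$, $\nu=1,\ldots,p$, as its blocks. Let $b\eq p^{-1/2}[1,0,\ldots,1,0]^\T\in\R^{2p}$. The plant has state $x=(y,z)\in\R\times\R^{2p}$ and dynamics
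\[
 y(k+1)=u(k),\qquad z(k+1)=Rz(k)+N^{-1}b\,u(k).
\]
The eigenvalues of $R$ are distinct $N$th roots of unity, and in an orthonormal eigenbasis all entries of $b$ have modulus $(2p)^{-1/2}$. Hence the plant is reachable, and
\begin{equation}
 \label{eq:frame}
 \sum_{h=1}^{N}R^{-h}bb^\T R^{h}=\frac{N}{2p}\,I .
\end{equation}
Put $\gamma_l\eq b^\T R^{-l}b=p^{-1}\sum_{\nu=1}^p\cos(2\pi l/3^\nu)$. If $0<l<N$ and $3^{\nu-1}$ is the largest power of $3$ dividing $l$, then the $\nu$th cosine equals $-1/2$. Thus
\begin{equation}
 \label{eq:coherence}
 \gamma_0=1,\qquad|\gamma_l|\leq1-\frac1{2p}\quad\text{for }0<l<N .
\end{equation}
Choose $Q=I$, $\epsilon=1$, $\mu=4p\tau$ and $x(k_0)=(0,-\tau N^{-1}R^{-1}b)$. Then $\sqrt r=2p\tau$. We compare the two sides of \eqref{eq:main} at $k=k_0+1$ as $\tau\to\infty$.

We begin with the right side. From any state $x=(y,z)$, the input $u_l=-2p\,b^\T R^{l+1}z$ produces
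\[
 z_l=R^l\Bigl(I-\frac{2p}{N}\sum_{h=1}^{l}R^{-h}bb^\T R^h\Bigr)z .
\]
By \eqref{eq:frame}, we have $\|z_l\|_2\leq\|z\|_2$, $z_N=0$ and $\|U\|_2^2=2pN\|z\|_2^2$. Moreover $\|(y_N,0)\|_P^2=y_N^2$ by \eqref{eq:bellman}, so this input has $\|GU-Hx\|_2^2\leq nN\|x\|_2^2$. Since $y_{l+1}=u_l$ for every input, it follows that
\[
 \|U^\natural(x)\|_2^2\leq\|GU^\natural(x)-Hx\|_2^2\leq nN\|x\|_2^2 .
\]
Therefore $a_2\leq nN$, and the printed constant satisfies $a_1\leq4pn\sqrt N\,\tau$. This gives $\Delta^2=(a_1+a_2)(1+N/4)=O(\tau)$ and
\[
 \phi(\|x(k_0)\|_2)\leq\left(\frac{4pn}{\sqrt N}+\frac{nN+1}{N^2}\right)\tau^2<\frac{\tau^2}{16},
\]
where $4pn/\sqrt N=3280/59049$. The right side of \eqref{eq:main} is thus at most $\tau/4+O(\sqrt\tau)$.

We turn to the left side. Along the feedback $u_l=Kx_l$, equation \eqref{eq:bellman} gives
\[
 \|z_l\|_2^2-\|z_{l+1}\|_2^2\leq\frac{2|u_l|\,\|z_l\|_2}{N}
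 \leq\frac{\|x_l\|_2^2+ru_l^2}{N\sqrt r}
 =\frac{\|x_l\|_P^2-\|x_{l+1}\|_P^2}{N\sqrt r}.
\]
Summing over $l$ shows first that $x_l\to0$, and then that $\|z\|_2^2\leq\|x\|_P^2/(N\sqrt r)$ for every $x=(y,z)$.

The input $[\tau,0,\ldots,0]^\T$ takes $x(k_0)$ to $(\tau,0)$ and then to $0$, so $L(x(k_0))\leq\tau^2+\mu\tau$. The optimal packet $U$ and its terminal state therefore satisfy
\[
 \|U\|_1\leq\Bigl(1+\frac1{4p}\Bigr)\tau,\qquad
 \|z_N\|_2^2\leq\frac{\tau^2+\mu\tau}{N\sqrt r}=O(\tau).
\]
Since $Nb^\T R^{1-N}z_N=\sum_{l=0}^{N-1}\gamma_lu_l-\tau$, we obtain from \eqref{eq:coherence} that
\[
 \tau-O(\sqrt\tau)\leq\frac{|u_0|}{2p}+\Bigl(1-\frac1{2p}\Bigr)\|U\|_1
 \leq\frac{|u_0|}{2p}+\Bigl(1-\frac1{4p}\Bigr)\tau .
\]
Hence $\|x(k_0+1)\|_2\geq|u_0|\geq\tau/2-O(\sqrt\tau)$. For large $\tau$ this exceeds the printed bound, even if no packet is lost.

\section{Conclusion}
\label{sec:conclusion}
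We have proved the practical stability bound of \cite{NagQue}, with the necessary correction of $\sqrt n$ to $\sqrt N$, in the stronger squared form \eqref{eq:squared}. The proof follows one quantity, the optimal $\ell^1/\ell^2$ value at reception instants, and uses the Riccati equation only through \eqref{eq:bellman}. It would be of interest to see whether the same quantity shortens the analysis of delays and disturbances in \cite{BarNagOst19,BarNagOst21}.

\end{document}
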